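\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{xspace,booktabs}

\newcommand{\prob}[1]{\Pr\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sphere}{\text{\sc Sphere}\xspace}
\DeclareMathOperator{\unif}{Unif}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Polynomial First Hitting Time versus Divergence\\
in Noisy Particle Swarm Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Noisy PSO is the basic particle swarm optimiser with a uniform
perturbation added to the velocities. Lehre and Witt showed that its
expected first hitting time (FHT) is finite on a one-sided,
one-dimensional \sphere function, for parameters in a part of the mean
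square stability region. We prove polynomial bounds, in every dimension
$n$ and for every swarm size $m$. They hold on \sphere and on general
smooth functions with bounded sublevel sets, without any stagnation
assumption, whenever the Lyapunov exponent of the particle dynamics is
negative. If the exponent is positive, the expected FHT is infinite.

Throughout the mean square stability region, a suitable constant noise
level takes the swarm from $[-1,1]^n$ to within distance $\epsilon$ of
the optimum of \sphere in $\tilde O(m^2n^{3/2}/\epsilon)$ expected
evaluations. For one particle without inertia, we give a matching lower
bound in high dimension. A randomly varying noise level reduces the bound
to $O(m^2n\log^4(2mn/\epsilon))$.
\end{abstract}

\section{Introduction}

A particle swarm optimiser (PSO) \cite{KE} minimises a function on $\R^n$
by moving $m$ particles through the search space. A particle keeps a
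fraction $\omega$ of its velocity. It is accelerated by random amounts,
scaled by $\varphi_1$ and $\varphi_2$, in the directions of its own best
position $P_t$ and of the swarm's best position $G_t$. Since such a swarm
can come to rest far from any optimum, Lehre and Witt \cite{LW} added to
each velocity component a noise term that is uniform on an interval of
length $\delta$. For which parameters does this \emph{Noisy PSO} find a
good solution, and how long does it take?

Much is known about the stability of a particle whose attractors are
fixed. Clerc and Kennedy \cite{CK} and Trelea \cite{Trelea} treated
deterministic models. Jiang et al.\ \cite{Jiang} kept the random factors.
Their condition for convergence of the variance is $Q>0$, where
\begin{equation}\label{eq:Q}
 Q:=(1-\omega)\mu(2+2\omega-\mu)-(1+\omega)\sigma^2,\quad
 \mu:=\frac{\varphi_1+\varphi_2}{2},\quad
 \sigma^2:=\frac{\varphi_1^2+\varphi_2^2}{12}.
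\end{equation}
Bonyadi and Michalewicz \cite{BM} and Cleghorn and Engelbrecht \cite{CE}
relaxed the assumption of fixed attractors. Herrmann et al.\ \cite{HEJ}
proposed to describe stability by the sign of the Lyapunov exponent
$\lambda$ of a product of random matrices, which gives a larger region.
None of these criteria says how fast the swarm optimises.

Other work concerns convergence to an optimum. Schmitt and Wanka
\cite{SW} proved that the basic PSO almost surely finds a local optimum
in one dimension, and that a modified PSO does so in higher dimensions.
Global convergence of other variants was shown by van den Bergh and
Engelbrecht \cite{BE} and by Tong et al.\ \cite{Tong}. Huang et al.\
\cite{HQR} and Borghi et al.\ \cite{BHK} obtained quantitative guarantees
through mean-field limits, the latter for a model with a noise floor.
Their finite-swarm results omit the personal bests, replace $G_t$ by a
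weighted average, and need a growing swarm for growing accuracy. Bianchi
et al.\ \cite{BDY} derived a continuous-time limit for a noisy swarm
with exact best positions and no inertia.

There are few bounds on the first hitting time (FHT) of a neighbourhood
of the optimum. Witt \cite{Witt} proved the bound $O(n\log(1/\epsilon))$
on \sphere for the Guaranteed Convergence PSO with one particle, in which
the velocity plays no role. Schmitt \cite{Schmitt} obtained
$O(\log(1/\epsilon))$ for the basic PSO on one-dimensional unimodal
functions. Lehre and Witt \cite{LW} put forward two criteria: the
expected FHT should be finite, and it should be polynomial in $n$ and
$1/\epsilon$. Their main theorem establishes the first criterion for the
Noisy PSO on the one-dimensional function $\sphere^+$, which equals $x^2$
for $x\ge0$ and $\infty$ otherwise. It assumes $G_0\ge0$,
$0\le\omega<1$, $\delta\le\epsilon$ and $Q>1/3$, and gives no explicit
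bound.\footnote{The quantity $Q$ is called $f(1)$ in \cite{Jiang,LW}.
Expanding \eqref{eq:Q} gives the polynomial in Statement~1 of \cite{LW}.
Its later displays there contain a misprint in the coefficient of
$\omega$.} The popular choice $\omega=0.7298$,
$\varphi_1=\varphi_2=1.49618$ has $Q\approx0.15$ and is not covered.

This paper establishes both criteria for the same algorithm, in all
dimensions, and locates the parameter threshold. In
Section~\ref{sec:div}, we show that the expected FHT is infinite if
$\lambda>0$. Section~\ref{sec:mom} provides moment bounds for
$\lambda<0$, a condition that is strictly weaker than $Q>0$. In
Section~\ref{sec:fin}, we deduce finite expected FHT for every noise
level and every function with a bounded initial sublevel set.
Section~\ref{sec:poly} contains our main result,
Theorem~\ref{thm:main}, which gives polynomial bounds on smooth functions
whenever $\lambda<0$. For example, if $Q>0$ and the swarm starts in
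$[-\alpha,\alpha]^n$, a noise level of order $\epsilon/n$ leads to the
$\epsilon$-ball around the optimum of \sphere within
\[
 \tilde O\bigl(m^2\alpha n^{3/2}/\epsilon\bigr)
\]
expected evaluations, where $\tilde O$ hides logarithmic factors. We know
of no earlier bound polynomial in $n$ and $1/\epsilon$ for a continuous
PSO with several particles, inertia and exact best positions.
Section~\ref{sec:level} shows that the order $\alpha n^{3/2}/\epsilon$
cannot be improved in general by another constant noise level, whereas a
varying level gives a bound that is almost linear in $n$.

\section{Preliminaries}\label{sec:pre}

Throughout, $|\omega|<1$, $\varphi_1,\varphi_2\ge0$,
$\varphi_1+\varphi_2>0$ and $\alpha,\delta>0$. All random numbers in
Algorithm~\ref{alg} are independent. The best positions are updated
immediately after each move, as is usual and as in the proofs of
\cite{LW}. Ties between particles are broken by index.

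\begin{algorithm}
\caption{Noisy PSO}\label{alg}
\begin{algorithmic}
\STATE Draw $X^{(i)}_{0,j},V^{(i)}_{0,j}\sim\unif[-\alpha,\alpha]$ for
 $i\in[m]$, $j\in[n]$.
\STATE Set $P^{(i)}_0=X^{(i)}_0$, and let $G_0$ be the best of these points.
\FOR{$t=0,1,\dots$}
\STATE For all $i,j$, draw $R^{(i)}_{t,j},S^{(i)}_{t,j}\sim\unif[0,1]$ and
 $\Delta^{(i)}_{t,j}\sim\unif[-\delta/2,\delta/2]$, and set
\begin{align*}
 U^{(i)}_{t,j}&=\varphi_1R^{(i)}_{t,j}\bigl(P^{(i)}_{t,j}-X^{(i)}_{t,j}\bigr)
   +\varphi_2S^{(i)}_{t,j}\bigl(G_{t,j}-X^{(i)}_{t,j}\bigr)+\Delta^{(i)}_{t,j},\\
 V^{(i)}_{t+1,j}&=\omega V^{(i)}_{t,j}+U^{(i)}_{t,j},\qquad
 X^{(i)}_{t+1,j}=X^{(i)}_{t,j}+V^{(i)}_{t+1,j}.
\end{align*}
\STATE Set $P^{(i)}_{t+1}=X^{(i)}_{t+1}$ if
 $f(X^{(i)}_{t+1})<f(P^{(i)}_t)$, and $P^{(i)}_{t+1}=P^{(i)}_t$ otherwise.
\STATE Let $G_{t+1}$ be the best $P^{(i)}_{t+1}$ if it is strictly better
 than $G_t$, and $G_t$ otherwise.
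\ENDFOR
\end{algorithmic}
\end{algorithm}

At every time, some particle has $P^{(i)}_t=G_t$. We call the first such
particle the \emph{leader}. Let $\F_t$ be the history up to time $t$. For
a Borel set $A\subseteq\R^n$, let $t_A$ be the first time at which a
particle lies in $A$. The FHT $T_A$ is the number of evaluations up to
and including the first one in $A$, so $t_A\le T_A\le m(t_A+1)$. We write
$\|\cdot\|$ for the Euclidean norm and its operator norm,
$\sphere(x):=\|x\|^2$ and $B_\epsilon:=\{x:\|x\|\le\epsilon\}$. All upper
bounds on $E(T_A)$ hold for each fixed initial configuration.

We use two descriptions of one coordinate of one particle, and omit the
indices $i,j$ where possible. Summing the velocities gives
\begin{equation}\label{eq:walk}
 X_{t+k}=X_t+\beta_k\,\omega V_t+\sum_{l=1}^k\beta_lU_{t+k-l},
 \qquad \beta_l:=\frac{1-\omega^l}{1-\omega}.
\end{equation}
For $l\ge1$, the weight $\beta_l$ lies between $\beta_-:=(1-|\omega|)/2$
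and $\beta_+:=1/(1-|\omega|)$. Alternatively, put $X_{-1}:=X_0-V_0$ and
$z_t:=(X_t,\omega X_{t-1})^{\top}$. Then
\begin{equation}\label{eq:rec}
 z_{t+1}=M_tz_t+b_te_1,\qquad
 M_t:=\begin{pmatrix}a_t&-1\\ \omega&0\end{pmatrix},
\end{equation}
where $e_1,e_2$ is the standard basis of $\R^2$ and
\[
 a_t:=1+\omega-\varphi_1R_t-\varphi_2S_t,\qquad
 b_t:=\varphi_1R_tP_t+\varphi_2S_tG_t+\Delta_t .
\]
The $a_t$ are independent, identically distributed and bounded, and they
have a bounded density. With $\Pi_k:=M_{k-1}\cdots M_0$, the
\emph{Lyapunov exponent} is
\[
 \lambda:=\lim_{k\to\infty}\tfrac1kE(\log\|\Pi_k\|)
        =\inf_{k\ge1}\tfrac1kE(\log\|\Pi_k\|),
\]
where the equality follows from subadditivity. For $0<s\le2$, we call the
triplet $(\omega,\varphi_1,\varphi_2)$ \emph{$s$-stable} if
$E(\|\Pi_k\|^s)<1$ for some $k$. The letters $c$ and $C$ denote positive
constants that depend only on the triplet and on $s$. Unless they carry
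an index, they may change from line to line.

A fixed set $I$ of particles is \emph{confined by} a number
$D\ge\max\{\alpha,\delta\}$ if $G_t$ and all $P^{(i)}_t$ with $i\in I$
always lie in $[-D,D]^n$. These particles then satisfy $|b_t|\le CD$,
although their positions need not be bounded. On \sphere, the whole swarm
is confined by $\max\{\alpha\sqrt n,\delta\}$.

\section{Divergence}\label{sec:div}

Noise prevents the swarm from stopping, but not from escaping. We begin
with the parameters for which no positive result is possible.

\begin{theorem}\label{thm:div}
Let $\lambda>0$ and $0<\epsilon<\alpha$. For all $m$, $n$ and $\delta$,
the Noisy PSO on \sphere has a positive probability of never visiting
$B_\epsilon$. In particular, $E(T_{B_\epsilon})=\infty$.
\end{theorem}

For $\omega=0$, we have $\lambda=E(\log|a_0|)$. Integration gives
$\lambda\approx0.43$ when $\varphi_1=\varphi_2=3$, so the theorem applies
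to this triplet. The proof has two ingredients. Lemma~\ref{lem:steer}
shows that the noise can carry the particles arbitrarily far.
Lemma~\ref{lem:neg} supplies a potential function which shows that they
are then unlikely to return.

\begin{lemma}\label{lem:steer}
Let $I$ be confined by $D$, and let $B>0$ and $k\ge1$. There is a $p>0$,
depending only on $B,k,D,\delta,m,n$ and the triplet, with the following
property. If $\|z^{(i)}_{t,j}\|\le B$ for all $i\in I$ and $j\in[n]$,
then the law of $(U^{(i)}_{t+l,j})_{i\in I,\,j\in[n],\,0\le l<k}$ given
$\F_t$ is at least $p$ times the uniform distribution on
$[-\delta/4,\delta/4]^{|I|nk}$.
\end{lemma}
\begin{proof}
We have $|X_t|\le B$ and $|\omega V_t|\le2B$. As long as the values of $U$
stay in $[-\delta/4,\delta/4]$, Eq.~\eqref{eq:walk} therefore bounds the
coordinates during these $k$ steps by some $B'$. In each step, with a
fixed probability $p_1>0$, all factors $R$ and $S$ are below
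$\delta/(4(\varphi_1+\varphi_2)(B'+D))$. The two attraction terms then
add up to at most $\delta/4$ in absolute value. Given the history and
these factors, the new values of $U$ are independent and have density
$1/\delta$ throughout $[-\delta/4,\delta/4]$. Multiplying over the steps
proves the claim with $p=(p_12^{-mn})^k$.
\end{proof}

\begin{lemma}\label{lem:neg}
For all $z\ne0$ and $k\ge1$,
\begin{equation}\label{eq:small}
 E\bigl(|(\Pi_kz)_1|^{-1/2}\bigr)\le C^k\|z\|^{-1/2}.
\end{equation}
If $\lambda>0$, there are $k\ge1$, $\theta\in(0,1/4]$ and $\rho<1$ such
that $E(\|\Pi_kz\|^{-\theta})\le\rho\|z\|^{-\theta}$ for all $z\neq0$.
\end{lemma}
\begin{proof}
Let $z=(x,y)^\top$ be a unit vector, so that $(M_0z)_1=a_0x-y$. If $|x|$
is below a small constant, then $|a_0x-y|\ge1/2$. Otherwise, $a_0x-y$ has
density at most $C$. In both cases, $\prob{|(M_0z)_1|\le u}\le Cu$ for all
$u>0$. This proves \eqref{eq:small} for $k=1$. The general case follows
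by induction, since $\|\Pi_{k-1}z\|\ge|(\Pi_{k-1}z)_1|$.

For vectors $v\ne0$ and $v'$, the numbers $a$ with $\|av+v'\|\le u\|v\|$
form an interval of length at most $2u$. Hence
$E(\log^+(\|v\|/\|a_0v+v'\|))\le C$. Write $\Pi_k=\Pi'M_0$. Then
$\Pi_kz=a_0x\,\Pi'e_1+v'$, where $\Pi'$ and $v'$ are independent of
$a_0$. For $x\ne0$, it follows that
\begin{equation}\label{eq:logplus}
 E\Bigl(\log^+\frac{|x|\,\|\Pi'e_1\|}{\|\Pi_kz\|}\Bigr)\le C,
\end{equation}
uniformly in $k$. Let $\lambda_k:=E(\log\|\Pi_ke_1\|)$, which is finite by
\eqref{eq:small}. Since $\Pi_ke_2=-\Pi'e_1$, we have
$\|\Pi_k\|\le\|\Pi_ke_1\|+\|\Pi'e_1\|$. Thus \eqref{eq:logplus} with
$z=e_1$ yields $k\lambda\le\lambda_k+C$. For general $z$, it yields
\[
 E(\log\|\Pi_{k+1}z\|)\ge\log|x|+\lambda_k-C .
\]
We apply this inequality after one step, with $M_0z$ in place of $z$. As
$E(\log|(M_0z)_1|)\ge-C$ by \eqref{eq:small}, we obtain
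$E(\log\|\Pi_{k+2}z\|)\ge k\lambda-C$ for every unit vector $z$.

If $\lambda>0$, we can therefore fix $k$ such that $Y:=\log\|\Pi_kz\|$
has $E(Y)\ge1$ for all unit vectors $z$. Uniformly in $z$, the variable
$Y$ is bounded above and $E(e^{-Y/2})$ is bounded. The inequality
$e^{-\theta Y}\le1-\theta Y+\theta^2Y^2e^{\theta|Y|}$ now gives
$E(e^{-\theta Y})\le1-\theta+C\theta^2$ for $\theta\le1/4$. This is below
$1$ for small $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Take $k,\theta,\rho$ from Lemma~\ref{lem:neg}, and consider the first
coordinate of one particle. As $M_t$ and $b_t$ are bounded, there is a
$B>0$ such that $\|z_{t+l}-M_{t+l-1}\cdots M_tz_t\|\le B$ for all $t$ and
all $l\le k$. Let $h(z):=(B+\|z\|)^{-\theta}$ and $\rho<\rho'<1$. For a
sufficiently large $K\ge\max\{1,\epsilon\}$, the condition
$\|z_t\|\ge K$ implies
\begin{equation}\label{eq:super}
 E(h(z_{t+k})\mid\F_t)\le\rho\|z_t\|^{-\theta}\le\rho'h(z_t).
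\end{equation}
Call the block of $k$ steps after time $t$ \emph{bad} if $|X_{t+l}|\le K$
for some $l\in[k]$. If $\|z_t\|\ge K$, then by \eqref{eq:small} and
Markov's inequality, this has conditional probability at most
$\sum_{l\le k}C^l(K+B)^{1/2}\|z_t\|^{-1/2}\le K'h(z_t)$, for some fixed $K'$.

Suppose that $\|z_{t_0}\|\ge K$, and let $\mathcal E_r$ be the event that
none of the first $r$ blocks after $t_0$ is bad. On $\mathcal E_r$, we
have $\|z_{t_0+rk}\|\ge K$. Induction on \eqref{eq:super} gives
$E(h(z_{t_0+rk})\mathbf 1_{\mathcal E_r}\mid\F_{t_0})\le(\rho')^rh(z_{t_0})$.
Hence the probability that some block is bad is at most
$K'h(z_{t_0})/(1-\rho')$. This is at most $1/(2m)$ if $|X_{t_0}|$ exceeds
a suitable $K''\ge K$.

With positive probability, the first coordinates of all particles start
with $X_0>(\alpha+\epsilon)/2$ and $\beta_+|V_0|<(\alpha-\epsilon)/2$.
Choose $t_0>8K''/(\beta_-\delta)$. By Lemma~\ref{lem:steer}, with positive
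probability all values of $U$ before time $t_0$ also lie in
$[\delta/8,\delta/4]$. Then \eqref{eq:walk} gives
$X_t>\epsilon+t\beta_-\delta/8$ for $t\le t_0$. By a union bound, with
conditional probability at least $1/2$ no particle has a bad block
afterwards. In this case $B_\epsilon$ is never visited.
\end{proof}

\section{Moment Stability}\label{sec:mom}

We now turn to $\lambda<0$. The variance of a particle may then diverge,
but a smaller moment remains bounded. The arguments in this section are
standard for random affine recursions \cite{Kesten} and in drift analysis
\cite{MT}. We give them in a form that allows $P_t$ and $G_t$ to depend
on the history in an arbitrary way.

\begin{lemma}\label{lem:stable}
We have $\lambda<0$ if and only if the triplet is $s$-stable for some
$s\in(0,2]$. If $Q>0$, then it is $2$-stable.
\end{lemma}
\begin{proof}
By Jensen's inequality, $s$-stability implies $\lambda<0$. Conversely, let
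$E(\log\|\Pi_k\|)<0$. The quotient $(\|\Pi_k\|^s-1)/s$ is bounded above
and decreases to $\log\|\Pi_k\|$ as $s\downarrow0$. So its expectation is
negative for small $s$.

Now let $Q>0$. The variable $a_0$ has mean $\bar a=1+\omega-\mu$ and
variance $\sigma^2$, and
$Q=(1-\omega)((1+\omega)^2-\bar a^2)-(1+\omega)\sigma^2$. Therefore
$\nu:=\bar a/(1+\omega)$ satisfies $|\nu|<1$, and
$W(x,y):=x^2-2\nu xy+(1+\kappa)y^2$ is positive definite for $\kappa>0$.
For $z=(x,y)^\top$, expanding gives
\[
 W(z)-E(W(M_0z))=\Bigl(\frac{Q}{1+\omega}-\kappa\omega^2\Bigr)x^2+\kappa y^2 .
\]
For small $\kappa$, this is also positive definite. Hence
$E(W(M_0z))\le\rho W(z)$ for some $\rho<1$, and
$E(\|\Pi_k\|^2)\le C\rho^k$.
\end{proof}

The condition $\lambda<0$ is strictly weaker than $Q>0$. For instance,
$\omega=0$ and $\varphi_1=\varphi_2=2$ give $Q=-2/3$, but
$\lambda=\frac98\log3-\frac32\approx-0.26$.

\begin{lemma}\label{lem:moment}
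Let the triplet be $s$-stable. There is a constant $\rho<1$ with the
following property. Suppose that $y_t$ is $\F_t$-measurable and that
$y_{l+1}=M_ly_l+d_le_1$ for $l\ge t$, with arbitrary random variables
$d_l$ satisfying $|d_l|\le B$. Then for all $k\ge1$,
\[
 E(\|y_{t+k}\|^s\mid\F_t)\le C(\rho^k\|y_t\|^s+B^s).
\]
\end{lemma}
\begin{proof}
By independence, the sequence $E(\|\Pi_k\|^s)$ is submultiplicative. It
is therefore at most $C\rho^k$ for some $\rho<1$. For every outcome,
\[
 \|y_{t+k}\|\le\|M_{t+k-1}\cdots M_t\|\,\|y_t\|
   +B\sum_{l=1}^k\|M_{t+k-1}\cdots M_{t+l}\|,
\]
where the empty product is the identity. The matrices are independent of
$\F_t$. The $s$-th moment of the sum is bounded uniformly in $k$, by
subadditivity of $x\mapsto x^s$ if $s\le1$ and by Minkowski's inequality
otherwise.
\end{proof}

Let the triplet be $s$-stable, let $I$ be confined by $D$, and put
$H_t:=\sum_{i\in I}\sum_{j\in[n]}\|z^{(i)}_{t,j}\|^s$. By
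Lemma~\ref{lem:moment}, there are constants $\tau_0$ and $C_1$ such that
$\bar H:=C_1mnD^s$ satisfies
\begin{equation}\label{eq:drift}
 H_0\le\bar H\quad\text{and}\quad
 E(H_{t+\tau}\mid\F_t)\le H_t/4+\bar H\quad\text{for all }\tau\ge\tau_0 .
\end{equation}
Given $\tau\ge\tau_0$, we divide the run into \emph{phases} of $\tau$
steps. Phase $k\ge0$ starts at time $k\tau$, and it is \emph{calm} if
$H_{k\tau}\le4\bar H$. The next lemma allows us to ignore all other phases.

\begin{lemma}\label{lem:count}
Let $N'$ be the number of calm phases that start before time $t_A$. Then
$E(T_A)\le2m\tau(E(N')+1)$.
\end{lemma}
\begin{proof}
The number of phases that start before $t_A$ is $N:=\lceil t_A/\tau\rceil$,
and the event $\{k<N\}$ belongs to $\F_{k\tau}$. For $N_r:=\min\{N,r\}$,
summing \eqref{eq:drift} gives
\[
 0\le E(H_{N_r\tau})\le\bar H+
 E\Bigl(\sum_{k<N_r}\bigl(\bar H-\tfrac34H_{k\tau}\bigr)\Bigr).
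\]
A calm phase contributes at most $\bar H$ to the sum, and any other phase
at most $-2\bar H$. Letting $r\to\infty$, the expected number of other
phases is at most $(E(N')+1)/2$. The claim follows from
$T_A\le m(\tau N+1)$.
\end{proof}

\section{Finite First Hitting Time}\label{sec:fin}

Finiteness of the expected FHT requires neither smoothness nor
unimodality, and no relation between the noise level and the size of the
target.

\begin{theorem}\label{thm:fin}
Let $\lambda<0$, and let $f:\R^n\to\R\cup\{\infty\}$ be a Borel function.
Assume that $\{x:f(x)\le f(G_0)\}\subseteq[-D,D]^n$, where
$D\ge\max\{\alpha,\delta\}$. Then there is a $K<\infty$, depending only on
$D,\delta,m,n$ and the triplet, such that $E(T_A)\le K/\vol(A)$ for every
Borel set $A\subseteq[-D,D]^n$ of positive volume.
\end{theorem}
\begin{proof}
Choose $s$ by Lemma~\ref{lem:stable}, and let $I$ consist of the initial
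leader only. This set is confined by $D$. At the start $t$ of a calm
phase, the particle has $\|z_{t,j}\|\le B:=(4\bar H)^{1/s}$ for all $j$.
The first two terms in \eqref{eq:walk} then add up to at most
$B':=B(1+2\beta_+)$ in absolute value. Fix $\tau\ge\max\{\tau_0,2\}$ with
$\tau\beta_-\delta/4>D+B'$.

If the values of $U$ were independent and uniform on
$[-\delta/4,\delta/4]$, then $\sum_{l\le\tau}\beta_lU_{t+\tau-l}$ would
have a continuous density that is positive on $[-D-B',D+B']$. By
Lemma~\ref{lem:steer}, there is thus a $p'>0$ such that
$\prob{X_{t+\tau}\in A\mid\F_t}\ge p'\vol(A)$ in every calm phase. At most
one phase starting before $t_A$ ends in $A$, so
$E(N')\le1/(p'\vol(A))$. Lemma~\ref{lem:count} and $\vol(A)\le(2D)^n$
complete the proof.
\end{proof}

The choice $f=\sphere^+$ and $A=[0,\epsilon]$ recovers the theorem of
Lehre and Witt, with $\lambda<0$ in place of $Q>1/3$ and without the
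condition $\delta\le\epsilon$. The dependence on $A$ is optimal. Under the
random initialisation, every evaluated point has density at most
$\min\{\delta,2\alpha\}^{-n}$, so a union bound gives
$E(T_A)\ge\min\{\delta,2\alpha\}^n/(2\vol(A))$. If everything but
$\epsilon$ is fixed, the expected FHT of $B_\epsilon$ on \sphere is
therefore of exact order $\epsilon^{-n}$ as $\epsilon\to0$. A polynomial
bound requires a noise level that is matched to the accuracy.

\section{Polynomial First Hitting Time}\label{sec:poly}

The main theorem applies to smooth functions whose gradient is not too
small outside the target. We make two assumptions.
\begin{itemize}
\item[(A1)] The function $f:\R^n\to[0,\infty)$ has an $L$-Lipschitz
 gradient, and
 $[-\alpha,\alpha]^n\subseteq\{x:f(x)\le F\}\subseteq[-D,D]^n$ for some
 $F$ and some $D\ge\delta$.
\item[(A2)] There is a non-decreasing function $\psi:[0,F]\to(0,\infty)$
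 such that $\|\nabla f(x)\|\ge\psi(f(x))$ for all $x\notin A$ with
 $f(x)\le F$.
\end{itemize}
By (A1), the whole swarm is confined by $D$, and we take $I=[m]$ from now
on. Progress is measured by $\Psi(f(G_t))$, where
$\Psi(u):=\int_0^u dv/\psi(v)$.

\begin{theorem}\label{thm:main}
Let $\lambda<0$, and let $s\in(0,2]$ be such that the triplet is
$s$-stable. If $Q>0$, one may take $s=2$. There are constants
$c_0\in(0,1/4]$ and $C$ such that, for all $m$ and $n$, assumptions
\textup{(A1)}, \textup{(A2)} and
\begin{equation}\label{eq:delta}
 \delta\le\frac{c_0\,\psi(0)}{L\,n^{2/s}}
\end{equation}
imply
\[
 E(T_A)\le C\Bigl(m\ell+m^2\ell^2\,\frac{\Psi(F)}{\delta}\Bigr),
 \qquad\text{where }\ell:=\log\frac{2mnD}{\delta}.
\]
\end{theorem}

As in \cite{LW}, the source of progress is the noise of a particle whose
two attractors coincide. This particle needs about $\ell$ steps to settle
near the global best. Meanwhile, any particle may find a negligible
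improvement at a distant point, after which the settling starts again.
We do not try to control where the global best moves. Instead, we show
that a negligible improvement is unlikely, wherever the particles are.
Such an improvement requires a sample in a thin layer between two level
sets, and Lemmas~\ref{lem:chain} and~\ref{lem:layer} bound the probability
of this event. Lemma~\ref{lem:phase} then shows that a calm phase makes
substantial progress with constant probability.

We use Ball's cube slicing theorem \cite{Ball} in the following form. If
$\xi_1,\dots,\xi_k$ are independent and $\xi_j$ is uniform on an interval
of length $l_j$, then
\begin{equation}\label{eq:ball}
 \xi_1+\dots+\xi_k\ \text{ has density at most }\
 \sqrt2\,(l_1^2+\dots+l_k^2)^{-1/2}.
\end{equation}
The first lemma extends this bound to non-linear monotone functions. Its
proof is a continuous version of the symmetric chain decomposition of
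de Bruijn et al.\ \cite{BTK}. For related uses of Sperner theory in
anti-concentration, see Kleitman \cite{Kleitman} and Aizenman et al.\
\cite{AGKW}.

\begin{lemma}\label{lem:chain}
Let $\xi$ be uniform on the box $\prod_{j=1}^k[-l_j/2,l_j/2]$, where all
$l_j>0$. Let $\Phi$ be a continuous function on the box that grows by at
least $h$ whenever one argument grows by $h>0$. Then, for every interval
$J$,
\[
 \prob{\Phi(\xi)\in J}\le\prob{|\xi_1+\dots+\xi_k|\le|J|/2}
 \le\frac{\sqrt2\,|J|}{(l_1^2+\dots+l_k^2)^{1/2}} .
\]
\end{lemma}
\begin{proof}
The second inequality is \eqref{eq:ball}. We prove the first by induction
on $k$. For $k=1$, the set $\Phi^{-1}(J)$ has diameter at most $|J|$, which
suffices.

For $k\ge2$, assume $l_1\le l_2$. Put $x_j:=\xi_j+l_j/2$ for $j=1,2$, and
\[
 r:=\min\{x_1,\,l_2-x_2\},\qquad y:=x_1+x_2 .
\]
The points with a given $r$ form the path that runs from $(r,0)$ to
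$(r,l_2-r)$ and on to $(l_1,l_2-r)$. The map $(x_1,x_2)\mapsto(r,y)$ is
injective and piecewise linear, with Jacobian $\pm1$. Given $r$, the
variable $y$ is therefore uniform on $[r,l_1+l_2-r]$. In other words,
$\xi_1+\xi_2$ is uniform on an interval centred at $0$.

Both coordinates are non-decreasing along the path, so $\Phi$ grows by at
least $h$ when $y$ grows by $h$. Given $r$, the induction hypothesis thus
applies to $\Phi$ as a function of $(\xi_1+\xi_2,\xi_3,\dots,\xi_k)$.
Averaging over $r$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:layer}
Assume \textup{(A1)}, \textup{(A2)} and $\delta\le\psi(0)/(4Ln)$. Let
$\Sigma\subseteq\{x:f(x)\le F\}\setminus A$ be a Borel set on which
$\Psi\circ f$ varies by at most $\eta$. If $X$ is uniform on any
axis-parallel cube of side $\delta$, then
$\prob{X\in\Sigma}\le4\eta/\delta$.
\end{lemma}
\begin{proof}
We may assume that the closed cube meets $\Sigma$. Let $d$ be a gradient
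of $f$ of maximal norm on the cube, and let $\gamma:=\|d\|$. Every point
$y\in\Sigma$ of the cube satisfies $\psi(0)\le\psi(f(y))\le\gamma$. For
two such points with $f(x)\le f(y)$, it follows that
\[
 \eta\ge\Psi(f(y))-\Psi(f(x))\ge\frac{f(y)-f(x)}{\psi(f(y))}
 \ge\frac{f(y)-f(x)}{\gamma}.
\]
So $X\in\Sigma$ forces $f(X)$ into a fixed interval of length $\gamma\eta$.

Call $j$ \emph{large} if $|d_j|\ge\gamma/(2\sqrt n)$. The sum of $d_j^2$
over the large $j$ is at least $3\gamma^2/4$. On the cube, we have
$\|\nabla f-d\|\le L\delta\sqrt n\le\gamma/(4\sqrt n)$, and hence
$\partial_jf/d_j\ge1/2$ for large $j$. Condition on the other coordinates
of $X$. Lemma~\ref{lem:chain} applies to $f$ as a function of the variables
$\xi_j:=d_j(X_j-E(X_j))/2$ with $j$ large, for which $l_j=|d_j|\delta/2$.
It gives
\[
 \prob{X\in\Sigma}\le\frac{\sqrt2\,\gamma\eta}{\sqrt3\,\gamma\delta/4}
 \le\frac{4\eta}{\delta}.\qedhere
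\]
\end{proof}

\begin{lemma}\label{lem:phase}
Let the triplet be $s$-stable. There are constants $c_0\le1/4$ and $C_0$
with the following property. Assume \textup{(A1)}, \textup{(A2)},
\eqref{eq:delta} and $\tau\ge C_0\ell$, and put $\eta:=\delta/(32m\tau)$.
If a calm phase starts at time $t$ and $G_t\notin A$, then
\[
 \prob{G_{t+\tau}\in A\ \text{ or }\
 \Psi(f(G_{t+\tau}))\le\Psi(f(G_t))-\eta\ \Big|\ \F_t}\ge\frac18 .
\]
\end{lemma}
\begin{proof}
We take $C_0\ge\tau_0/\log2$, so that $\tau\ge\tau_0$. All probabilities
are conditional on $\F_t$. Let $g:=G_t$ and
$u:=\nabla f(g)/\|\nabla f(g)\|$. We first show that
\begin{equation}\label{eq:change}
 \prob{G_{t+\tau}\ne g}\ge1/4 .
\end{equation}
Using the state and the random numbers of the leader at time $t$, define
\[
 y_{t,j}:=z_{t,j}-(g_j,\omega g_j)^\top,\qquad
 y_{l+1,j}:=M_{l,j}\,y_{l,j}+\Delta_{l,j}e_1\quad(l\ge t).
\]
This auxiliary process is defined whether or not the global best changes.
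By linearity, the first component of $y_{t+\tau,j}$ is $h_j+w_j$, where
$h_j$ is obtained by omitting the noise and $w_j$ by starting from zero.
If $G_{t+\tau}=g$, then both attractors of the leader equal $g$ throughout
the phase. By \eqref{eq:rec}, its final position is then $g+h+w$, and this
point is not better than $g$. So it suffices to show that
$f(g+h+w)<f(g)$ with probability at least $1/4$.

As the phase is calm, $\sum_j\|y_{t,j}\|^s\le CmnD^s$. Since $s\le2$, every
vector $v$ satisfies $\|v\|^s\le\sum_j|v_j|^s$. Lemma~\ref{lem:moment}
therefore gives
\[
 E(\|h\|^s)\le C\rho^\tau mnD^s\le C\rho^\tau e^{2\ell}\delta^s,
 \qquad E(\|w\|^s)\le Cn\delta^s .
\]
For large constants $C_0$ and $C_2$, Markov's inequality shows that each
of the bounds $\|h\|\le\delta/16$ and $\|w\|\le C_2\delta n^{1/s}$ fails
with probability at most $1/32$.

Reversing the signs of all noise terms shows that $\langle u,w\rangle$ is
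symmetric about $0$. It is the sum of $\langle u,\Delta_{t+\tau-1}\rangle$
and an independent variable, so its density is at most $\sqrt2/\delta$ by
\eqref{eq:ball}. Hence
\[
 \prob{\langle u,w\rangle\le-\delta/8}\ge\frac12-\frac{\sqrt2}{8}>\frac5{16}.
\]
With probability at least $1/4$, this event and both norm bounds hold.
In that case,
\begin{align*}
 f(g+h+w)-f(g)
 &\le\langle\nabla f(g),h+w\rangle+\tfrac L2\|h+w\|^2\\
 &\le-\tfrac1{16}\psi(0)\delta+\tfrac L2(C_2+1)^2\delta^2n^{2/s}.
\end{align*}
By \eqref{eq:delta}, this is negative if $c_0<1/(8(C_2+1)^2)$, which proves
\eqref{eq:change}.

Now consider the layer
\[
 \Sigma:=\{x\notin A: f(x)\le f(g),\ \Psi(f(x))>\Psi(f(g))-\eta\},
\]
which is determined by $\F_t$. The swarm generates $m\tau$ positions
during the phase. Given the earlier steps and the current factors $R$ and
$S$, each of them is uniform on a cube of side $\delta$. As $n^{2/s}\ge n$,
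Lemma~\ref{lem:layer} applies. The probability that any of these positions
lies in $\Sigma$ is thus at most $4m\tau\eta/\delta=1/8$.

By \eqref{eq:change}, with probability at least $1/8$ the global best
changes and no new position lies in $\Sigma$. Then $G_{t+\tau}$ is better
than $g$ and lies outside $\Sigma$, as required.
\end{proof}

It remains to add up the progress over the phases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The statements about $s$ follow from Lemma~\ref{lem:stable}. Let
$\tau:=\lceil C_0\ell\rceil$, and call a phase \emph{successful} if the
event in Lemma~\ref{lem:phase} occurs. Consider the phases that start
before $t_A$. Each of them starts with $G_t\notin A$, and at most one ends
with the global best in $A$. The sequence $\Psi(f(G_t))$ is non-increasing
and lies in $[0,\Psi(F)]$. Hence at most $1+\Psi(F)/\eta$ of these phases
are successful. Every calm one is successful with conditional probability
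at least $1/8$, so
\[
 E(N')\le8\bigl(1+32m\tau\,\Psi(F)/\delta\bigr).
\]
The theorem follows from Lemma~\ref{lem:count}.
\end{proof}

\begin{corollary}\label{cor:sphere}
Let the triplet be $s$-stable, $\epsilon\le\alpha\sqrt n$ and
$\delta\le c_0\epsilon/n^{2/s}$. Then on \sphere,
\[
 E(T_{B_\epsilon})\le Cm^2\,\frac{\alpha\sqrt n}{\delta}\,
 \log^2\frac{2m\alpha n^{3/2}}{\delta}.
\]
For the largest admissible $\delta$, this is
$\tilde O(m^2\alpha n^{1/2+2/s}/\epsilon)$. If $Q>0$, it is
$\tilde O(m^2\alpha n^{3/2}/\epsilon)$.
\end{corollary}
\begin{proof}
Take $L=2$, $D=\alpha\sqrt n$, $F=D^2$ and
$\psi(u)=2\max\{\sqrt u,\epsilon\}$. Then
$\Psi(\|x\|^2)=\|x\|-\epsilon/2$ for $\epsilon\le\|x\|\le D$.
\end{proof}

Table~\ref{tab} lists three further applications. In the convex case,
(A2) holds because $f(x)\le\langle\nabla f(x),x-x^*\rangle$ for a
minimiser $x^*$. The second row includes all $\kappa$-strongly convex
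functions with minimum $0$. Since the algorithm only compares function
values, $f$ may be replaced by any strictly increasing function of $f$,
with the same target set.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Function & Target $A$ & $\psi(u)$ & Order of $\Psi(F)/\delta$\\
\midrule
convex, $\min f=0$ & $f<\epsilon$ & $\max\{u,\epsilon\}/r$
  & $nLr^2\epsilon^{-1}\log(2F/\epsilon)$\\
$\|\nabla f\|^2\ge2\kappa f$ & $f<\epsilon$
  & $\sqrt{2\kappa\max\{u,\epsilon\}}$ & $n(L/\kappa)\sqrt{F/\epsilon}$\\
arbitrary & $\|\nabla f\|<\epsilon$ & $\epsilon$ & $nLF/\epsilon^2$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{thm:main} under (A1), for $Q>0$ and equality in
\eqref{eq:delta}. Here $r$ is the diameter of $\{x:f(x)\le F\}$, and
$\epsilon\le F$ in the first two rows.}\label{tab}
\end{table}

\section{Choice of the Noise Level}\label{sec:level}

Small noise makes the swarm slow, and large noise makes improvements near
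the optimum rare. We first show that Corollary~\ref{cor:sphere} balances
these effects correctly. The triplets below have $Q=1-E(a_0^2)>0$. Up to
logarithmic factors, no bound valid for all swarm sizes and all triplets
with $Q>0$ can therefore improve on $\alpha n^{3/2}/\epsilon$ in the stated
range, whichever constant $\delta$ is chosen.

\begin{proposition}\label{prop:lower}
Let $m=1$, $\omega=0$ and $\varphi_1+\varphi_2\le2$, and put
$\Gamma:=\alpha n^{3/2}/\epsilon$. There is a constant $c>0$ such that, if
$\epsilon\le\alpha\sqrt n/10$ and $\log^2\Gamma\le cn$, then on \sphere
\[
 E(T_{B_\epsilon})\ge c\,\Gamma/\log^2\Gamma\qquad\text{for every }\delta>0 .
\]
\end{proposition}
\begin{proof}
For $k<l$, let $w^{k,l}\in\R^n$ be the value at time $l$ of the
coordinatewise recursion $w_{t+1}=a_tw_t+\Delta_t$ with $w_k=0$. It is
independent of $\F_k$. If $X_k=G_k$ and there is no improvement strictly
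between times $k$ and $l$, then $X_l=G_k+w^{k,l}$.

We have $|a_t|\le1$ and $\rho:=E(a_t^2)<1$. For $|a|\le1$, the power series
shows that $\cosh(ax)-1\le a^2(\cosh x-1)$. For one coordinate, the
quantity $q_t:=E(\cosh(\theta w_t/\delta))$ therefore satisfies
\[
 q_{t+1}\le\cosh(\theta/2)\,\bigl(1+\rho(q_t-1)\bigr).
\]
Hence $q_t\le1+C\theta^2$ for all $t$ and all $|\theta|\le\theta_0$, where
$\theta_0>0$ is a constant. The coordinates are independent and symmetric.
So $u_k:=G_k/\|G_k\|$ satisfies
$E(\exp(\pm\theta_0\langle u_k,w^{k,l}\rangle/\delta))\le C$, and
\[
 \prob{|\langle u_k,w^{k,l}\rangle|>y\delta}\le Ce^{-\theta_0y}
 \qquad\text{for all }y>0 .
\]
A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/n})^n$, and
$w^{k,l}$ has density at most $\delta^{-n}$. Thus
$\prob{\|w^{k,l}\|<\delta\sqrt n/9}\le2^{-n}$. In the same way,
$\prob{\|X_0\|<2\alpha\sqrt n/9}\le2^{-n}$.

Note that $\Gamma\ge10$. Take $y:=C_3\log\Gamma$ with $C_3$ large, and
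then $c$ small. Then $324y^2\le n$, and with probability at least $1/2$
none of these exceptional events occurs for any $k<l\le\Gamma$. Assume
this, and assume $t_{B_\epsilon}\le\Gamma$.

An improvement $G_k+w$ from distance $r=\|G_k\|$ then reduces the distance
by at most $y\delta$. It also requires
$2ry\delta\ge\|w\|^2\ge n\delta^2/81$. The improvement that enters
$B_\epsilon$ starts from $r\le\epsilon+y\delta$, so
\[
 n\delta\le162y(\epsilon+y\delta)\le162y\epsilon+n\delta/2 .
\]
Therefore $\delta\le324y\epsilon/n$. As
$\|X_0\|-\epsilon\ge\alpha\sqrt n/9$, the number of improvements is at least
$\alpha\sqrt n/(9y\delta)\ge\Gamma/(2916y^2)$. So
$t_{B_\epsilon}\ge\Gamma/(2916y^2)$ with probability at least $1/2$.
\end{proof}

This obstacle disappears if the noise level may vary, even without
feedback from the search. We borrow the idea of trying a geometric range
of step sizes from direct search, where it is used, for example, by
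Golovin et al.\ \cite{GLD}. Let $\epsilon\le D:=\alpha\sqrt n$, and let $K$
be the least integer with $2^{-K}D\le c_0\epsilon/(2n^{2/s})$. Use phases
of length $\tau:=\lceil C_0\log(2^{K+1}mn)\rceil$. At the start of each
phase, draw the noise level of the whole swarm uniformly from
$\{2^{-k}D:0\le k\le K\}$.

\begin{proposition}\label{prop:vary}
If the triplet is $s$-stable, this variant satisfies
\[
 E(T_{B_\epsilon})\le Cm^2n^{2/s}\log^4(2mnD/\epsilon)
\]
on \sphere.
\end{proposition}
\begin{proof}
Inequality \eqref{eq:drift} and Lemma~\ref{lem:count} remain valid, since
all noise levels are at most $D$. Consider a calm phase that starts with
$r:=\|G_t\|>\epsilon$. With probability at least $1/(K+1)$, its noise level
lies between $c_0r/(4n^{2/s})$ and $c_0r/(2n^{2/s})$. In that case,
Lemma~\ref{lem:phase} applies with the target $B_{r/2}$ and
$\psi(u)=2\max\{\sqrt u,r/2\}$. With probability at least $1/8$, the
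distance $\|G_t\|$ then falls by at least
\[
 \min\Bigl\{\frac r2,\ \frac{\delta}{32m\tau}\Bigr\}
 \ge\frac{c_0\,r}{128\,m\tau n^{2/s}} .
\]
Since $\log(D/\epsilon)\le K$, at most $Cm\tau n^{2/s}K$ such phases start
before $t_{B_\epsilon}$. Hence $E(N')\le Cm\tau n^{2/s}K^2$. Both $K$ and
$\tau$ are at most $C\log(2mnD/\epsilon)$, and Lemma~\ref{lem:count} gives
the claim.
\end{proof}

\section{Conclusions}

The sign of the Lyapunov exponent separates success from failure for the
Noisy PSO. If it is positive, the swarm may never approach the optimum of
\sphere. If it is negative, the expected FHT is finite for every noise
level, and it is polynomial on smooth functions when the noise level suits
the accuracy. The analysis treats the whole swarm with its actual best
positions, and it does not need the personal bests to approach the global
best.

The boundary case $\lambda=0$ remains open. Our lower bound of order
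$\alpha n^{3/2}/\epsilon$ concerns a single particle without inertia. The
upper bounds treat the other particles only as a disturbance, which is
the origin of the factor $m^2$. It would be interesting to know when their
cooperation makes the Noisy PSO provably faster.

\end{document}
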